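# QUANTITATIVE STABILITY IN STOCHASTIC PROGRAMMING: SHARP MODULI FOR EXPECTATION CONSTRAINTS AND MIXED-INTEGER RECOURSE

Claude

*Autonomous unpublished manuscript*

We study how strongly the localized optimal value of a stochastic program with a nonempty bounded solution set can react to a change of the probability distribution. The Lipschitz and metric regularity assumptions in the stability theorem of Rachev and Römisch (2002) are replaced by a weaker condition on one monotone function. For nondegenerate constraints, this condition is also necessary. We then consider mixed-integer two-stage models with a rational recourse matrix, relatively complete recourse and dual feasibility. For every tail profile, we determine the order of their worst-case modulus with respect to polyhedral Fortet-Mourier metrics. With $r\ge2$ recourse constraints and a finite $p$th moment, the best Hölder exponent of the optimal value is $p/(p+r-1)$ for fixed costs ($p\ge1$) and $(p-1)/(p+r-2)$ for random costs ($p\ge2$). Both exceed the previously known exponents. For $r=1$, the best modulus is $\delta\log(1/\delta)$.

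*MSC 2020 subject classification.* Primary: 90C15, 90C31, 90C11.
*Key words.* Stochastic programming, quantitative stability, probability metrics, calmness, mixed-integer recourse, lower bounds.

## 1. Introduction.

The distribution entering a stochastic program is usually an estimate or an approximation, and one wants to know how much its error matters. We study this question for the model

$$\min\{F_0(x,\mu):\ x\in X,\ F_j(x,\mu)\le0,\ j=1,\dots,d\},\qquad F_j(x,\mu):=\int_\Xi f_j(\xi,x)\,\mu(d\xi).\tag{1}$$

Here $X\subseteq\mathbb R^m$ and $\Xi\subseteq\mathbb R^s$ are closed, the $f_j$ are normal integrands, and $\mu$ is a Borel probability measure on $\Xi$. We write $M(\mu)$, $v(\mu)$ and $S(\mu)$ for the feasible set, the optimal value and the solution set. Given a bounded open set $\mathcal U$, we put $K:=X\cap\operatorname{cl}\mathcal U$. Replacing $X$ by $K$ and $\mu$ by $\nu$ defines the localized value $v_{\mathcal U}(\nu)$ and solution set $S_{\mathcal U}(\nu)$.

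Rachev and Römisch (2002) measure perturbations by the *minimal information (m.i.) metric*

$$d_{\mathcal F,\mathcal U}(\mu,\nu):=\sup_{x\in K}\ \max_{j=0,\dots,d}|F_j(x,\mu)-F_j(x,\nu)|.$$

Their main results, Theorems 2.3 and 2.4, rest on three assumptions:

(i) $\emptyset\ne S(\mu)\subset\mathcal U$.

(ii) If $d\ge1$, then $F_0(\cdot,\mu)$ is Lipschitz continuous on $K$.

(iii) The constraints are metrically regular at each $\bar x\in S(\mu)$. That is, for $x\in X$ near $\bar x$ and $y\in\mathbb R^d$ near $0$, the distance from $x$ to $\{x'\in X:F_j(x',\mu)\le y_j,\ j\ge1\}$ is at most a constant times $\max_{j\ge1}(F_j(x,\mu)-y_j)^+$.

The conclusion is that $|v(\mu)-v_{\mathcal U}(\nu)|\le L\,d_{\mathcal F,\mathcal U}(\mu,\nu)$ for $\nu$ near $\mu$, together with an estimate for $S_{\mathcal U}(\nu)$. To apply this to a class of models, one bounds the m.i. metric in terms of a more accessible distance. The following example shows a difficulty of this second step.

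**EXAMPLE 1.1.** Random demands $\xi\in\mathbb R^r_+$ for $r$ products must be met exactly. Whole units are taken from stock at no cost. The remainders are made on a machine that can work on any subset of the products simultaneously, at unit rate. Its minimal running time is

$$\max_{i=1,\dots,r}\,(\xi_i-\lfloor\xi_i\rfloor).$$

This is the value function of a mixed-integer linear program. Its discontinuities form a corner at every positive lattice point. The example is continued in §4.

For such models, the customary distances combine Lipschitz functions with polyhedra. Let $\mathcal P_p(\Xi)$ be the set of probability measures with a finite $p$th moment. For $\ell\in\{1,2\}$, let $\mathcal G_\ell$ consist of the functions $g:\Xi\to\mathbb R$ with

$$|g(\xi)|\le\max\{1,\|\xi\|\}^{\ell},\qquad |g(\xi)-g(\xi')|\le\max\{1,\|\xi\|,\|\xi'\|\}^{\ell-1}\|\xi-\xi'\|.$$

The *polyhedral Fortet-Mourier metric* on $\mathcal P_\ell(\Xi)$ is

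$$\zeta_{\ell,k}(\mu,\nu):=\sup_{g\in\mathcal G_\ell,\ P}\left|\int_{P\cap\Xi}g\,d(\mu-\nu)\right|,\tag{2}$$

where $P$ ranges over the intersections of at most $k$ closed half-spaces. Counting faces instead of half-spaces only changes $k$. The bound on $|g|$ is not displayed in formula (16) of Rachev and Römisch (2002), but some normalization is needed to make the supremum finite. We follow Römisch and Vigerske (2008).

Our aim is to make both steps of the method sharp. In the *first step*, we retain only (i) and express the modulus through the optimal value of (1) with tightened or relaxed constraints. Under a nondegeneracy assumption, this gives a necessary and sufficient condition for Lipschitz or Hölder stability of the optimal value (Theorem 2.2). It also shows which part of (iii) is needed (Proposition 2.3).

In the *second step*, which contains most of the work, we consider mixed-integer recourse with $r$ constraints. Let $\ell=1$ for fixed and $\ell=2$ for random recourse costs. Divide $\Xi$ into the shells

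$$A_0:=\{\xi\in\Xi:\|\xi\|_\infty\le1\},\qquad A_j:=\{\xi\in\Xi:2^{j-1}<\|\xi\|_\infty\le2^j\}\quad(j\ge1).$$

Under the standard conditions (B1)–(B3) of §3, the m.i. metric is bounded by a multiple of $\varphi_\mu(\zeta_{\ell,k})$ for $k\ge2r+2s+2$, where

$$\varphi_\mu(\delta):=\delta+\sum_{j=0}^\infty\min\left\{2^{(r-1)j}\delta,\ 2^{(\ell-1)j}\mu(A_j)\right\}\tag{3}$$

(Theorem 3.3). For every admissible sequence of shell masses, there is a distribution at which the optimal value attains this order, however large $k$ is chosen (Theorem 4.2). This is a worst-case statement about optimal values. An individual model or distribution may behave better.

The general theory goes back to Klatte (1987) and Römisch and Schultz (1991), and is surveyed in Römisch (2003). The upper estimates in Theorem 2.2 come from an elementary comparison with tightened and relaxed constraints. This device is known from sampling methods (Luedtke and Ahmed 2008, Wang and Ahmed 2008), and related epigraphical bounds appear in Royset (2020). What §2 adds is the converse. It uses contamination (see Dupačová 1990) and the classical relation between calmness and error bounds (see Clarke 1976, Burke 1991).

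Quantitative stability for integer recourse begins with Schultz (1996). For fixed costs and $\mu\in\mathcal P_p(\Xi)$ with $p>1$, Rachev and Römisch (2002, Theorem 3.6) obtain the Hölder exponent $(p-1)/(p+r-1)$. For random costs and $p>2$, the estimate of Römisch and Vigerske (2008) gives $(p-2)/(p+r-1)$. For $r\ge2$, formula (3) raises these exponents to

$$\frac{p}{p+r-1}\qquad\text{and}\qquad\frac{p-1}{p+r-2},$$

respectively, and it includes the endpoints $p=1$ and $p=2$. Later work treats risk functionals (Claus et al. 2017) and problem-dependent transport costs (Peyrousset and Tran 2026). Comparing the recourse function with its linear relaxation is an established idea (Blair and Jeroslow 1977, Romeijnders et al. 2016), and we use the proximity argument of Cook et al. (1986) for this purpose. The additional ingredient is a decomposition that allows a whole row of continuity regions to be handled by one test function.

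Section 2 treats the general model. Section 3 contains the upper estimates for mixed-integer recourse, and §4 the matching lower estimates.

## 2. Quantitative stability.

Let $\mathcal P_{\mathcal U}$ be the set of probability measures $\nu$ for which all $F_j(\cdot,\nu)$ are lower semicontinuous functions from $X$ to $\mathbb R\cup\{+\infty\}$ and are finite on $K$. This convex set contains the class used by Rachev and Römisch (2002). Throughout this section, $\mu\in\mathcal P_{\mathcal U}$ satisfies (i).

For $t\in\mathbb R$ and $\delta\ge0$, put

$$\begin{aligned}
M^t&:=\{x\in X:F_j(x,\mu)\le t,\ j=1,\dots,d\},\\
V(t)&:=\inf\{F_0(x,\mu):x\in M^t\cap K\},\\
\Theta(\delta)&:=V(-\delta)-V(\delta),\\
S^\delta&:=\{x\in M^\delta\cap K:F_0(x,\mu)\le V(-\delta)+2\delta\},
\end{aligned}$$

where $\inf\emptyset=+\infty$. The function $V$ is nonincreasing, $V(0)=v(\mu)$, and finite infima are attained.

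We call the constraints *nondegenerate* if the following holds:

(N) There are a neighbourhood $\mathcal N$ of $S(\mu)$, a number $\gamma>0$ and measures $\rho^+,\rho^-\in\mathcal P_{\mathcal U}$ at finite m.i. distance from $\mu$ such that

$$F_j(x,\rho^+)\ge\gamma,\qquad F_j(x,\rho^-)\le-\gamma\qquad(x\in K\cap\mathcal N,\ j=1,\dots,d).$$

Condition (N) requires no regularity of $\mu$. It holds, for instance, for a linear objective and chance constraints $\mu(\{\xi:T_jx\ge\xi\})\ge p_j$ with $\Xi=\mathbb R^s$ and $0<p_j<1$. One takes point masses at $\pm(R,\dots,R)$ for large $R$.

**LEMMA 2.1.** *For every neighbourhood $\mathcal N$ of $S(\mu)$, there is $\eta>0$ such that*

$$\{x\in M^\eta\cap K:F_0(x,\mu)\le v(\mu)+\eta\}\subseteq\mathcal N.$$

PROOF. These sets are compact and decrease to $S(\mu)$ as $\eta\downarrow0$. □

**THEOREM 2.2.** *Let $\mu\in\mathcal P_{\mathcal U}$ satisfy* (i).

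(a) *If $\nu\in\mathcal P_{\mathcal U}$ and $d_{\mathcal F,\mathcal U}(\mu,\nu)\le\delta$, then*

$$V(\delta)-\delta\le v_{\mathcal U}(\nu)\le V(-\delta)+\delta,\qquad S_{\mathcal U}(\nu)\subseteq S^\delta.\tag{4}$$

*In particular, $|v(\mu)-v_{\mathcal U}(\nu)|\le\Theta(\delta)+\delta$. If $\Theta(\delta)\to0$ as $\delta\downarrow0$, then $S_{\mathcal U}$ is Berge upper semicontinuous at $\mu$, and $\emptyset\ne S_{\mathcal U}(\nu)\subset\mathcal U$ for $\nu$ near $\mu$.*

(b) *If* (N) *holds, there are $c,\eta>0$ such that, for all small $\delta>0$,*

$$\min\left\{\frac\eta2,\ \frac{\Theta(c\delta)}2-\delta\right\}\le\sup_{d_{\mathcal F,\mathcal U}(\mu,\nu)\le\delta}|v(\mu)-v_{\mathcal U}(\nu)|\le\Theta(\delta)+\delta.\tag{5}$$

*Consequently, for $0<\beta\le1$, an estimate $|v(\mu)-v_{\mathcal U}(\nu)|\le L\,d_{\mathcal F,\mathcal U}(\mu,\nu)^\beta$ holds near $\mu$ if and only if $\Theta(\delta)=O(\delta^\beta)$.*

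PROOF. (a) The localized feasible set for $\nu$ contains $M^{-\delta}\cap K$ and is contained in $M^\delta\cap K$. The two objectives differ by at most $\delta$ on $K$. This proves the inequalities in (4). Any $x\in S_{\mathcal U}(\nu)$ satisfies $F_0(x,\mu)\le v_{\mathcal U}(\nu)+\delta$, and hence lies in $S^\delta$.

Suppose that $\Theta(\delta)\to0$. Since $V(-\delta)\le v(\mu)+\Theta(\delta)$, the perturbed problem is feasible for small $\delta$, and it has a solution by compactness. By Lemma 2.1, the set $S^\delta$ eventually lies in any given neighbourhood of $S(\mu)$.

(b) Take $\mathcal N$ from (N) and $\eta$ from Lemma 2.1. Choose $D\ge1$ with $d_{\mathcal F,\mathcal U}(\mu,\rho^\pm)\le D$, and set

$$c:=\gamma/D,\qquad t:=\delta/D,\qquad \nu^\pm:=(1-t)\mu+t\rho^\pm.$$

Let $\delta$ be so small that $t<1$ and $\max\{c,2\}\delta\le\eta$. Both measures are within distance $\delta$ of $\mu$.

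A point $x$ attaining $V(c\delta)$ lies in $\mathcal N$. Hence $F_j(x,\nu^-)\le(1-t)\gamma t-\gamma t\le0$ for $j\ge1$, and

$$v_{\mathcal U}(\nu^-)\le V(c\delta)+\delta.$$

If $v_{\mathcal U}(\nu^+)>v(\mu)+\eta/2$, then (5) holds. Otherwise, choose $x\in S_{\mathcal U}(\nu^+)$. Then $x\in M^\delta$ and $F_0(x,\mu)\le v(\mu)+\eta$, so $x\in\mathcal N$. Feasibility gives $(1-t)F_j(x,\mu)\le-\gamma t$ for $j\ge1$. Thus $x\in M^{-c\delta}$, and

$$v_{\mathcal U}(\nu^+)\ge V(-c\delta)-\delta.$$

The two perturbed values differ by at least $\Theta(c\delta)-2\delta$. This proves (5), from which the equivalence follows. □

For the comparison with the earlier theorems, recall the functions

$$\psi_\mu(\tau):=\inf\{F_0(x,\mu)-v(\mu):x\in M(\mu)\cap K,\ d(x,S(\mu))\ge\tau\},\qquad \Psi_\mu(t):=t+\psi_\mu^{-1}(2t),$$

where $\psi_\mu^{-1}(t):=\sup\{\tau\ge0:\psi_\mu(\tau)\le t\}$. Let $\mathbb B$ denote the closed unit ball. At a feasible point $\bar x$, consider two conditions:

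(R1) There is $a>0$ with $d(x,M(\mu))\le a\max_{j\ge1}F_j(x,\mu)^+$ for all $x\in X$ near $\bar x$.

(R2) $d(\bar x,M^{-t})=O(t)$ as $t\downarrow0$.

They are the special cases $y=0$ and $x=\bar x$ of metric regularity, known as subregularity and semiregularity.

**PROPOSITION 2.3.** *Let $d\ge1$. Assume* (i) *and* (ii), *Condition* (R1) *at every solution, and Condition* (R2) *at one solution. Then there is $L>0$ such that, for small $\delta$,*

$$\Theta(\delta)\le L\delta,\qquad S^\delta\subseteq S(\mu)+\Psi_\mu(L\delta)\mathbb B.$$

*Conversely, suppose that* (R1) *or* (R2) *fails at $\bar x\in M(\mu)\cap\mathcal U$. Then there is a deterministic Lipschitz objective for which $S(\mu)=\{\bar x\}$ and $\Theta(\delta)\ne O(\delta)$.*

PROOF. Let $L_0$ be the constant in (ii). Since $S(\mu)$ is compact, (R1) holds with one constant $a$ on a neighbourhood $\mathcal N$ of $S(\mu)$ whose closure lies in $\mathcal U$. After enlarging $a$, Condition (R2) gives $V(-\delta)\le v(\mu)+L_0a\delta$ for small $\delta$. Hence $S^\delta\subseteq\mathcal N$ for small $\delta$, by Lemma 2.1.

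Each $x\in S^\delta$ is therefore within $a\delta$ of some $x'\in M(\mu)\cap\mathcal U$, and

$$v(\mu)\le F_0(x',\mu)\le F_0(x,\mu)+L_0a\delta\le v(\mu)+2(1+L_0a)\delta.$$

Applied to a point attaining $V(\delta)$, this yields $\Theta(\delta)\le2L_0a\delta$. For arbitrary $x\in S^\delta$, it yields $d(x,S(\mu))\le a\delta+\psi_\mu^{-1}(2(1+L_0a)\delta)$.

If (R2) fails, use the objective $\|x-\bar x\|$, for which $\Theta(t)\ge d(\bar x,M^{-t})$. If (R1) fails, there are $x_n\in K$ with $x_n\to\bar x$ and

$$d(x_n,M(\mu))>nt_n,\qquad t_n:=\max_{j\ge1}F_j(x_n,\mu)>0.$$

In particular, $t_n\to0$. The function $e(x):=\inf_n(t_n+\|x-x_n\|)$ is Lipschitz continuous and vanishes exactly at $\bar x$. For the objective $e(x)-d(x,M(\mu))$, we have $S(\mu)=\{\bar x\}$ and $\Theta(t_n)\ge(n-1)t_n$. □

Theorem 2.2 and Proposition 2.3 thus contain the estimates of Rachev and Römisch (2002, Theorems 2.3 and 2.4) for $\nu$ near $\mu$. If $d=0$, we have directly $\Theta\equiv0$ and $S^\delta\subseteq S(\mu)+\Psi_\mu(\delta)\mathbb B$.

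**REMARK 2.4.** No part of (4) can be improved from knowledge of the unperturbed functions $F_j(\cdot,\mu)$ alone. Let $\chi_B$ denote the characteristic function of a set $B$. On the sample space $\mathbb R^m\times\mathbb R_+$, consider the lower semicontinuous integrands

$$\tilde f_j((z,t),x):=F_j(x,\mu)+t-2t\chi_{\{z\}}(x)\qquad(x\in X),$$

extended by $+\infty$ outside $X$. The point mass at $(0,0)$ reproduces (1), and the point mass at $(z,\delta)$ has m.i. distance $\delta$ from it. Every $z\in S^\delta$ solves the corresponding localized problem. The perturbed value is $V(\delta)-\delta$ if $z$ attains $V(\delta)$, and it is $V(-\delta)+\delta$ if $z\notin K$.

**EXAMPLE 2.5.** Let $X=K=[-1,1]$ and $\Xi=\mathbb R$. Let $\mu$ have mass $2^{-n-1}$ at each of the points $\pm2^{-n}$, $n\ge1$. Consider

$$\min\{x+\mu((-\infty,x)):\ x\in X,\ \mu((-\infty,x])\ge\tfrac12\}.$$

The solution is $0$. Jumps of the objective and flat pieces of the constraint function accumulate there, so both (ii) and (iii) fail. However, for small $|t|$ the least element of $M^t$ has absolute value at most $2|t|$. Moreover, $|F_0(x,\mu)-F_0(0,\mu)|\le2|x|$. Hence $\Theta(\delta)\le8\delta$, and Theorem 2.2 gives Lipschitz stability.

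## 3. Stability of mixed-integer two-stage models.

### 3.1. The recourse function.

Let $\Xi$ be a polyhedron. We consider integrands

$$f(\xi,x)=c(x)+\Phi(q(\xi),h(\xi)-T(\xi)x),\tag{6}$$

where $c$, $q$, $h$ and $T$ are affine and

$$\Phi(u,t):=\inf\{u\cdot y:\ Wy=t,\ y=(\hat y,\bar y)\in\mathbb Z_+^{\hat m}\times\mathbb R_+^{\bar m}\}.$$

The matrix $W=(\widehat W,\overline W)$ has $r\ge1$ rows. We take $\ell=1$ if $q$ is constant and $\ell=2$ in general. The usual assumptions are:

(B1) $W$ is rational.

(B2) $h(\xi)-T(\xi)x\in\mathcal T:=W(\mathbb Z_+^{\hat m}\times\mathbb R_+^{\bar m})$ for all $(\xi,x)\in\Xi\times X$.

(B3) $q(\xi)\in\mathcal D:=\{u:W'z\le u\text{ for some }z\in\mathbb R^r\}$ for all $\xi\in\Xi$.

Let $\Phi_0$ be the value function of the linear relaxation, and let $\operatorname{pos}W$ be the cone generated by the columns of $W$. For $(u,t)\in\mathcal D\times\operatorname{pos}W$, the relaxation has primal and dual optimal solutions of norms at most $C\|t\|$ and $C\|u\|$, respectively. Therefore

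$$|\Phi_0(u,t)-\Phi_0(u',t')|\le C\left(\|u\|\|t-t'\|+\|t'\|\|u-u'\|\right)\tag{7}$$

on this set. Our analysis concerns the *gap* $G:=\Phi-\Phi_0$.

**LEMMA 3.1.** *Assume* (B1). *Then $\Phi$ is finite and lower semicontinuous on $\mathcal D\times\mathcal T$, and there is a constant $C$ with the following properties.*

(a) *For $u,u'\in\mathcal D$ and $t\in\mathcal T$,*

$$0\le G(u,t)\le C\|u\|,\qquad|G(u,t)-G(u',t)|\le C\|u-u'\|.$$

(b) *There are finitely many relatively open simplices $\Delta$ with rational vertices whose translates $\Delta+z$, $z\in\mathbb Z^r$, partition $\mathbb R^r$. Each translate that meets $\mathcal T$ is contained in $\mathcal T$, and $G(u,\cdot)$ is Lipschitz continuous on it with constant $C\|u\|$.*

PROOF. We first recall the argument of Cook et al. (1986). Let $y_0$ be optimal for the relaxation and let $y$ be mixed-integer feasible. The intersection of $\ker W$ with each closed orthant is generated by finitely many integer vectors, which we fix. Write $y-y_0=\sum_i\alpha_ig_i$ with $\alpha_i\ge0$, using the generators for an orthant that contains $y-y_0$. Put $g:=\sum_i\lfloor\alpha_i\rfloor g_i$.

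Both $y_0+g$ and $y-g$ lie componentwise between $y_0$ and $y$. The first is feasible for the relaxation, so $u\cdot g\ge0$. The second is mixed-integer feasible, is no worse than $y$, and lies within a fixed distance $C$ of $y_0$. Hence the infimum defining $\Phi$ is attained within distance $C$ of $y_0$.

This gives the first estimate in (a). It also gives optimal solutions of norm at most $C(1+\|t\|)$. Limits of such solutions are feasible, which proves lower semicontinuity.

Now let $u_\tau:=u+\tau(u'-u)$. The functions $\tau\mapsto\Phi(u_\tau,t)$ and $\tau\mapsto\Phi_0(u_\tau,t)$ are Lipschitz continuous on $[0,1]$. Where both are differentiable, their derivatives are $(u'-u)\cdot y$ and $(u'-u)\cdot y_0$, for any respective optimal solutions $y$ and $y_0$. Choosing these within distance $C$ of each other and integrating proves the second estimate.

For (b), write $\operatorname{pos}\overline W=\{t:a_i\cdot t\ge0,\ i=1,\dots,N\}$. By (B1), we may assume that $a_i$ and $\widehat W'a_i$ are integer vectors. The set of $\hat y\in\mathbb Z_+^{\hat m}$ with $t-\widehat W\hat y\in\operatorname{pos}\overline W$ then depends only on the numbers $\lfloor a_i\cdot t\rfloor$.

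The hyperplanes $a_i\cdot t\in\mathbb Z$ cut $[0,1]^r$ into a finite complex of rational polytopes. Take the relatively open simplices of its barycentric subdivision that lie in $[0,1)^r$. Their integer translates partition $\mathbb R^r$, and the set of feasible $\hat y$ is constant on each translate. If this set is nonempty, then $\Phi(u,\cdot)$ is there the infimum of a fixed family of functions. By (7), applied to $\overline W$, each of them has Lipschitz constant $C\|u\|$. The same holds for $\Phi_0(u,\cdot)$. □

### 3.2. Upper estimates.

The next lemma describes what the metric (2) controls on a single shell.

**LEMMA 3.2.** *Let $R=2^j$, and let $Q$ be an intersection of at most $k_0$ open or closed half-spaces of $\mathbb R^s$. Suppose that $g:Q\cap A_j\to\mathbb R$ is bounded in absolute value by $bR^\ell$ and has Lipschitz constant $bR^{\ell-1}$, where $b>0$. Then, for $k\ge k_0+2s$,*

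$$\left|\int_{Q\cap A_j}g\,d(\mu-\nu)\right|\le20\cdot2^{k_0+1}\,b\,\zeta_{\ell,k}(\mu,\nu).$$

PROOF. Extend $g$ to $\mathbb R^s$ with the same Lipschitz constant (McShane 1934), and truncate it to retain the bound. If $j=0$, then $g/b\in\mathcal G_\ell$. If $j\ge1$, multiply $g$ by $\min\{1,(4\|\xi\|/R-1)^+\}$. The product agrees with $g$ on $A_j$, vanishes for $\|\xi\|\le R/4$, and has Lipschitz constant $5bR^{\ell-1}$. It therefore belongs to $20b\,\mathcal G_\ell$.

Within $\Xi$, the shell $A_j$ is a cube or a difference of two nested cubes. The characteristic function of an open half-space is one minus that of a closed half-space. Expanding, we see that $\chi_{Q\cap A_j}$ is a signed sum of at most $2^{k_0+1}$ characteristic functions of polyhedra admissible in (2). □

**THEOREM 3.3.** *Let each of $f_0,\dots,f_d$ have the form* (6), *with its own data satisfying* (B1)–(B3) *and with at most $r$ rows. Let $\ell=1$ if all recourse costs are fixed, and $\ell=2$ otherwise. Let $\mu\in\mathcal P_\ell(\Xi)$ satisfy* (i), *and let $k\ge2r+2s+2$. Then there is $L>0$ such that, for all $\nu\in\mathcal P_\ell(\Xi)$,*

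$$d_{\mathcal F,\mathcal U}(\mu,\nu)\le\varepsilon:=L\varphi_\mu(\zeta_{\ell,k}(\mu,\nu)).\tag{8}$$

*Consequently, $|v(\mu)-v_{\mathcal U}(\nu)|\le\Theta(\varepsilon)+\varepsilon$ and $S_{\mathcal U}(\nu)\subseteq S^\varepsilon$. For the two-stage model $(d=0)$,*

$$|v(\mu)-v_{\mathcal U}(\nu)|\le\varepsilon,\qquad\emptyset\ne S_{\mathcal U}(\nu)\subseteq S(\mu)+\Psi_\mu(\varepsilon)\mathbb B.$$

PROOF. By (7) and Lemma 3.1, the integrands are lower semicontinuous and bounded by a multiple of $\max\{1,\|\xi\|\}^\ell$, uniformly on bounded subsets of $X$. Fatou's lemma gives $\mathcal P_\ell(\Xi)\subseteq\mathcal P_{\mathcal U}$. By Theorem 2.2, it remains to prove (8), and it suffices to treat one integrand.

Fix $x\in K$. Write $t(\xi):=h(\xi)-T(\xi)x$ and $\zeta:=\zeta_{\ell,k}(\mu,\nu)$. The constants $C$ below do not depend on $x$, on $\nu$ or on the shell. By (7), the function $\Phi_0(q(\cdot),t(\cdot))$ belongs to $C\mathcal G_\ell$, so it contributes at most $C\zeta$. We must estimate

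$$I_j:=\int_{A_j}G(q(\xi),t(\xi))\,(\mu-\nu)(d\xi).$$

Put $R:=2^j$. On $A_j$, we have $\|t(\xi)\|\le CR$ and $\|q(\xi)\|\le CR^{\ell-1}$. The maps $t$ and $q$ have Lipschitz constants $C$ and $CR^{\ell-2}$, respectively, since $q$ is constant when $\ell=1$.

Lemma 3.2 with $g=1$ gives $\nu(A_j)\le\mu(A_j)+CR^{-\ell}\zeta$. By Lemma 3.1(a),

$$|I_j|\le CR^{\ell-1}\mu(A_j)+C\zeta/R.\tag{9}$$

We shall also prove

$$|I_j|\le CR^{r-1}\zeta.\tag{10}$$

Summing the smaller of these two bounds over $j$ then yields (8).

*Step 1: vertex values.* It suffices to treat the translates of one simplex $\Delta$ from Lemma 3.1. Let $v_0,\dots,v_e$ be its vertices and $\lambda_0,\dots,\lambda_e$ its barycentric coordinates, extended affinely to $\mathbb R^r$. Set

$$B_z:=\{\xi\in A_j:t(\xi)\in\Delta+z\},\qquad Z:=\{z\in\mathbb Z^r:B_z\ne\emptyset\}.$$

Every $z\in Z$ has norm at most $CR$, so $|Z|\le CR^r$. For $z\in Z$, let $\gamma_{z,i}(u)$ be the limit of $G(u,t)$ as $t\to v_i+z$ within $\Delta+z$. It exists by Lemma 3.1(b) and inherits both estimates of Lemma 3.1(a). Define $g_z$ on $B_z$ by

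$$G(q(\xi),t(\xi))=\sum_{i=0}^e\lambda_i(t(\xi)-z)\,\gamma_{z,i}(q(\xi))+g_z(\xi).\tag{11}$$

The integral of the $i$th summand over $B_z$ equals

$$\int_0^1\int_{B_z\cap\{\lambda_i(t(\xi)-z)>\tau\}}\gamma_{z,i}(q(\xi))\,(\mu-\nu)(d\xi)\,d\tau.$$

The inner domain is cut out of $A_j$ by at most $2r+2$ half-spaces. The integrand is bounded by $CR^{\ell-1}$ and has Lipschitz constant $CR^{\ell-2}$. Lemma 3.2 applies with $b=C/R$. Summed over $i$ and $z$, these terms contribute at most $CR^{r-1}\zeta$. If $e=0$, then $g_z=0$, so we now assume $e\ge1$.

*Step 2: distributing the remainder over the edges.* By Lemma 3.1, the function $g_z$ has Lipschitz constant $CR^{\ell-1}$ on $B_z$. Extend it to $\mathbb R^s$ with the same constant.

For fixed $u$, the remainder in (11) has Lipschitz constant $C\|u\|$ as a function of $t\in\Delta+z$, and it tends to zero at each vertex. If $\lambda_a$ is the largest coordinate of a point of $\Delta$, the distance of that point from $v_a$ is at most

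$$C\sum_{i\ne a}\lambda_i=C\sum_{i\ne a}\min\{\lambda_a,\lambda_i\}.$$

Number the edges of $\Delta$ by $n=1,\dots,N$. For the $n$th edge, with endpoints $v_a$ and $v_{a'}$, put

$$\pi_{z,n}(\xi):=C_1R^{\ell-1}\big(\min\{\lambda_a(t(\xi)-z),\lambda_{a'}(t(\xi)-z)\}\big)^+.$$

For a sufficiently large constant $C_1$, we obtain $|g_z|\le\sum_n\pi_{z,n}$ on $B_z$. Write $[\alpha]_\sigma:=\max\{-\sigma,\min\{\alpha,\sigma\}\}$ and define

$$g_{z,n}:=[g_z]_{\pi_{z,1}+\dots+\pi_{z,n}}-[g_z]_{\pi_{z,1}+\dots+\pi_{z,n-1}}.$$

These functions have Lipschitz constant $CR^{\ell-1}$ on $\mathbb R^s$. They satisfy $|g_{z,n}|\le\pi_{z,n}$ everywhere, and $\sum_ng_{z,n}=g_z$ on $B_z$.

*Step 3: combining translates along an edge.* Fix $n$, with endpoints $v_a$ and $v_{a'}$, and consider the wedge

$$\Lambda:=\{t\in\operatorname{aff}\Delta:\lambda_i(t)>0\text{ for all }i\ne a,a'\}.$$

On $\Lambda\setminus\Delta$, we have $\min\{\lambda_a,\lambda_{a'}\}\le0$. Hence, within $Q_z:=\{\xi:t(\xi)\in\Lambda+z\}$, the function $g_{z,n}$ vanishes unless $t(\xi)\in\Delta+z$. In particular,

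$$\int_{B_z}g_{z,n}\,d(\mu-\nu)=\int_{Q_z\cap A_j}g_{z,n}\,d(\mu-\nu).$$

Since the vertices are rational, some nonzero integer vector $w$ is parallel to $v_a-v_{a'}$. We have $\Lambda+w=\Lambda$, so $Q_z$ depends only on the coset $z+\mathbb Zw$. Each coset that meets $Z$ contains $R$ lattice points of norm at most $CR$. There are therefore at most $CR^{r-1}$ such cosets.

Sum the functions $g_{z,n}$ over all $z\in Z$ in one coset. On the common set $Q_z$, they are nonzero on disjoint subsets. Given two points of $Q_z$, at most two summands are nonzero at either of them. Thus the sum is bounded by $CR^{\ell-1}$ and has Lipschitz constant $CR^{\ell-1}$ on $Q_z$. By Lemma 3.2, the entire coset contributes at most $C\zeta$. Summing over cosets and edges proves (10). □

**COROLLARY 3.4.** *In Theorem* 3.3, *let $\mu\in\mathcal P_p(\Xi)$ for some $p\ge\ell$. Then, for $0<\delta\le1/2$,*

$$\varphi_\mu(\delta)\le C\begin{cases}\delta^{(p-\ell+1)/(p-\ell+r)},&r\ge2,\\ \delta\log(1/\delta),&r=1.\end{cases}\tag{12}$$

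PROOF. Markov's inequality gives $\mu(A_j)\le C2^{-pj}$. Hence, for every integer $J\ge0$,

$$\varphi_\mu(\delta)\le\delta+\delta\sum_{j\le J}2^{(r-1)j}+C2^{-(p-\ell+1)J}.$$

Choose $2^J$ within a factor two of $\delta^{-1/(p-\ell+r)}$. □

For fixed costs, a small number of random parameters or of integer variables improves the estimate further.

**PROPOSITION 3.5.** *In Theorem* 3.3, *let $d=0$, let $q$ be constant, and let $\hat m\ge1$. If $k$ is sufficiently large, depending on the data, then $r$ may be replaced by $\kappa:=\min\{r,s,\hat m\}$ in* (3) *and* (12).

PROOF. We only need to replace (10) by $|I_j|\le CR^{\kappa-1}\zeta$. By the basis decomposition theorem (Walkup and Wets 1969), finitely many polyhedral cones $\mathcal K_i$ cover $\operatorname{pos}W$, and on each of them the relaxation has an optimal solution $Y_it$ that is linear in $t$. Let $\widehat Y_it$ consist of its first $\hat m$ components.

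Partition $A_j$ into cells according to the first index $i$ with $t(\xi)\in\mathcal K_i$ and the vector $z:=\lfloor\widehat Y_it(\xi)\rfloor$. The affine map $\widehat Y_it(\cdot)$ has rank at most $\kappa$ and a bounded Lipschitz constant. Hence there are at most $CR^\kappa$ nonempty cells.

Consider one cell. By the proximity argument in Lemma 3.1, $G(q,t)\le\tau$ holds there exactly when some $\hat y\in\mathbb Z_+^{\hat m}$ with $\|\hat y-z\|\le C$ satisfies

$$(t-\widehat W\hat y,\ \tau+q\cdot Y_it-\hat q\cdot\hat y)\in\{(\overline W\bar y,\sigma):\bar y\ge0,\ \sigma\ge\bar q\cdot\bar y\},$$

where $q=(\hat q,\bar q)$. The set on the right is a fixed polyhedral cone. The part of the cell where $G>\tau$ is thus cut out of $A_j$ by a Boolean combination of at most $k_0$ half-spaces, with $k_0$ independent of $j,x,z,\tau$. It is a disjoint union of at most $2^{k_0}$ sets of the kind treated in Lemma 3.2. Its measures under $\mu$ and $\nu$ therefore differ by at most $C\zeta/R$.

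Since $0\le G\le C$, integrating over $\tau\in[0,C]$ and summing over the cells completes the proof. □

## 4. Lower estimates for mixed-integer two-stage models.

We return to Example 1.1. Let $\Xi=\mathbb R_+^r$, $X=\{0\}$, $d=0$, $c=0$, $T=0$ and $h(\xi)=\xi$. Take $\widehat W=I$, and let the columns of $\overline W$ be all nonzero vectors in $\{0,1\}^r$. The integer variables have cost zero, and each continuous variable has cost $(\xi_1+\dots+\xi_r)^{\ell-1}$. Conditions (B1)–(B3) hold, and $s=\hat m=r$.

The least total weight needed to represent $t\ge0$ by the columns of $\overline W$ is $\max_it_i$. This is clearly a lower bound, and it is attained by using the level sets of the coordinates of $t$. Hence

$$v(\nu)=\int_\Xi f\,d\nu,\qquad f(\xi)=\Big(\sum_{i=1}^r\xi_i\Big)^{\ell-1}\max_i(\xi_i-\lfloor\xi_i\rfloor).\tag{13}$$

We shall place small perturbations at many corners of $f$, in such a way that each polyhedron detects only a bounded number of them. Let $z_1,\dots,z_N$ be distinct points of $\mathbb Z^r$, and let $0<\theta<1/2$. Define the mixed differences

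$$D_ng:=\sum_{\epsilon\in\{-1,1\}^r}\epsilon_1\cdots\epsilon_r\,g(z_{n,\epsilon}),\qquad z_{n,\epsilon}:=z_n+(\epsilon_1\theta^{n},\epsilon_2\theta^{2n},\dots,\epsilon_r\theta^{rn}).$$

The points $z_{n,\epsilon}$ are the vertices of $N$ disjoint boxes.

**LEMMA 4.1.** *Let $\theta$ be sufficiently small, depending only on $z_1,\dots,z_N$. Then, for every $k$ and every intersection $P$ of at most $k$ closed half-spaces, $D_n\chi_P\ne0$ holds for at most $2r^2k+k^r$ indices $n$.*

PROOF. Consider a nonconstant affine function $a(\xi)=a_0+\sum_ia_i\xi_i$. For each $n$, form the $r+1$ numbers

$$\tau_0:=|a(z_n)|,\qquad\tau_i:=|a_i|\theta^{in}\quad(i=1,\dots,r).$$

Call one of them *dominant* if it exceeds the sum of the others, and call $n$ *exceptional* if none is dominant. For exceptional $n$, two of the numbers are positive and have a ratio in $[1/r,r]$.

For a fixed pair $\tau_i,\tau_{i'}$ with $i,i'\ge1$, this happens for at most one $n$, provided that $\theta<r^{-2}$.

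For a fixed pair $\tau_0,\tau_i$, it happens for at most $r+1$ indices. To see this, fix in advance a nontrivial affine dependence for every set of $r+2$ of the points $z_n$. Let $M$ bound the absolute ratios of the nonzero coefficients in these dependences. If there were $r+2$ such indices, we would have a relation $\sum_nc_na(z_n)=0$ among them. For the least index $n_0$ with $c_{n_0}\ne0$, this gives

$$\frac{|a_i|\theta^{in_0}}r\le|a(z_{n_0})|\le M(r+1)r\,|a_i|\theta^{in_0}\theta,$$

which is impossible for small $\theta$. Thus each half-space has at most $\binom r2+r(r+1)\le2r^2$ exceptional indices.

Now let $n$ be exceptional for none of the half-spaces defining $P$. If $\tau_0$ is dominant for $a$, the sign of $a(z_{n,\epsilon})$ is constant. If $\tau_i$ is dominant, that sign depends only on $\epsilon_i$. The difference $D_n$ annihilates every function whose values at the vertices are independent of some $\epsilon_i$. Hence $D_n\chi_P\ne0$ requires $r$ of the defining functions, say $a^{(1)},\dots,a^{(r)}$, with $\tau_i$ dominant for $a^{(i)}$.

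In that case, the linear system

$$a^{(i)}\big(z_n+(\eta_1\theta^n,\dots,\eta_r\theta^{rn})\big)=0\qquad(i=1,\dots,r)$$

is strictly diagonally dominant and has a unique solution $\eta$. If $|\eta_i|=\|\eta\|_\infty\ge1$, the $i$th equation would contradict the dominance of $\tau_i$. So the $n$th box contains the unique common point of these $r$ hyperplanes. There are at most $k^r$ such points, and the boxes are disjoint. □

**THEOREM 4.2.** *Consider* (13) *with $r\ge1$ and $\ell\in\{1,2\}$. Let $\omega_j\ge0$ satisfy $\sum_{j\ge0}\omega_j=1$ and $\sum_{j\ge0}2^{\ell j}\omega_j<\infty$. Then there is $\mu\in\mathcal P_\ell(\Xi)$ with $\mu(A_j)=\omega_j$ for all $j$ and with the following property. For every $k$, there is $c_k>0$ such that*

$$\sup\{|v(\mu)-v(\nu)|:\nu\in\mathcal P_\ell(\Xi),\ \zeta_{\ell,k}(\mu,\nu)\le\delta\}\ge c_k\varphi_\mu(\delta)\qquad(0<\delta\le1).\tag{14}$$

PROOF. For each $j\ge2$, apply Lemma 4.1 to the lattice points whose coordinates all lie strictly between $2^{j-1}$ and $2^j$. Their number is $N_j=(2^{j-1}-1)^r\ge2^{r(j-2)}$, and their boxes lie in $A_j$.

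As $\theta\to0$, the maximum in (13) tends to zero at the vertex with $\epsilon=(1,\dots,1)$ and to one at every other vertex. Therefore $D_nf\to-(\sum_i(z_n)_i)^{\ell-1}$. We choose $\theta=\theta_j\le1/N_j$ so small that Lemma 4.1 applies and

$$-D_nf\ge\tfrac14\,2^{(\ell-1)j}\qquad(n=1,\dots,N_j).$$

This choice does not depend on $k$.

Let $\mu_j$ be the uniform distribution on the $2^rN_j$ vertices. Define a signed measure $\sigma_j$ by

$$\int g\,d\sigma_j:=-\frac1{2^rN_j}\sum_{n=1}^{N_j}D_ng.$$

Then $|\sigma_j|=\mu_j$, $\sigma_j(\Xi)=0$, and

$$\int f\,d\sigma_j\ge2^{-r-2}\,2^{(\ell-1)j}.\tag{15}$$

For $g$ and $P$ as in (2), we have $|g(z_n)|\le C2^{\ell j}$. Since $\theta_j\le1/N_j$, we also have

$$\sum_{n=1}^{N_j}|D_n(g\chi_P)-g(z_n)D_n\chi_P|\le C2^{(\ell-1)j}.\tag{16}$$

Lemma 4.1 now gives

$$\left|\int_Pg\,d\sigma_j\right|\le C_k2^{(\ell-r)j}.\tag{17}$$

Let $\mu_0$ and $\mu_1$ be point masses in $A_0$ and $A_1$, and put $\mu:=\sum_j\omega_j\mu_j$. Given $\delta\in(0,1]$ and an integer $J\ge2$, define

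$$b_j:=\min\{\delta,2^{(\ell-r)j}\omega_j\},\qquad\nu:=\mu+\sum_{j\ge J}2^{(r-\ell)j}b_j\sigma_j.$$

The coefficient of $\sigma_j$ is at most $\omega_j$. Thus $\nu$ is a probability measure with $\nu\le2\mu$. By (15) and (17),

$$v(\nu)-v(\mu)\ge2^{-r-2}\sum_{j\ge J}2^{(r-1)j}b_j,\qquad\zeta_{\ell,k}(\mu,\nu)\le C_k\sum_{j\ge J}b_j.\tag{18}$$

Note that $2^{(r-1)j}b_j$ is the $j$th term of the series in (3).

If $r\ge2$, the sequence $(b_j)$ is summable. Choose the least $J\ge2$ with $\sum_{j\ge J}b_j\le2\delta$. If $J>2$, minimality and $b_{J-1}\le\delta$ give $\sum_{j\ge J}b_j>\delta$. Hence

$$\sum_{2\le j<J}2^{(r-1)j}b_j\le2^{(r-1)J}\delta\le\sum_{j\ge J}2^{(r-1)j}b_j.$$

The first sum in (18) is therefore at least half of the corresponding sum over all $j\ge2$.

If $r=1$, take $J=2$. Now $P$ is an interval, so $D_n\chi_P\ne0$ for at most two boxes in all shells together. The terms $g(z_n)D_n\chi_P$ for these boxes contribute at most $C\delta$ to $|\int_Pg\,d(\nu-\mu)|$. By (16), the remaining terms contribute at most $C\sum_jb_j/N_j\le C\delta$.

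In both cases, there are constants $C_k'\ge1$ and $C'$ such that

$$\zeta_{\ell,k}(\mu,\nu)\le C_k'\delta,\qquad v(\nu)-v(\mu)\ge2^{-r-3}(\varphi_\mu(\delta)-C'\delta).$$

Passing to $\mu+(\nu-\mu)/C_k'$ shows that the supremum in (14) is at least a positive multiple of $\varphi_\mu(\delta)-C'\delta$.

Finally, choose $\xi_0$ with $f(\xi_0)\ne\int f\,d\mu$. Mixing $\mu$ with the point mass at $\xi_0$, with a weight proportional to $\delta$, shows that the supremum is also at least a positive multiple of $\delta$. The two bounds together give (14). □

**COROLLARY 4.3.** *Let $r\ge1$, $\ell\in\{1,2\}$ and $p\ge\ell$. For the model* (13), *there is $\mu\in\mathcal P_p(\Xi)$ such that the following holds for every $k$. If $r\ge2$, the optimal value satisfies no Hölder estimate at $\mu$ with respect to $\zeta_{\ell,k}$ with an exponent larger than that in* (12). *If $r=1$, its modulus at $\mu$ is at least a positive multiple of $\delta\log(1/\delta)$ for small $\delta$.*

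PROOF. Apply Theorem 4.2 with $\omega_j$ proportional to $2^{-pj}(j+1)^{-2}$, so that $\mu\in\mathcal P_p(\Xi)$. If $r\ge2$, consider the term of (3) with $2^j$ within a factor two of $\delta^{-1/(p-\ell+r)}$. For small $\delta$, it is at least a positive multiple of

$$\delta^{(p-\ell+1)/(p-\ell+r)}\big(\log(1/\delta)\big)^{-2}.$$

If $r=1$, the number of terms of (3) that equal $\delta$ is at least a positive multiple of $\log(1/\delta)$. □

**REMARK 4.4.** If $\mu$ has bounded support, then $\varphi_\mu(\delta)=O(\delta)$. For $d=0$, Theorem 3.3 then gives Lipschitz stability, also against perturbations with unbounded support. If infinitely many $\omega_j$ are positive, then $\varphi_\mu(\delta)/\delta\to\infty$ as $\delta\downarrow0$. By Theorem 4.2, no decay condition on the shell masses that permits unbounded support can guarantee Lipschitz stability with respect to $\zeta_{\ell,k}$.
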